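\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\ip}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\newcommand{\Ip}[2]{\Big\langle\!\!\Big\langle #1,\,#2\Big\rangle\!\!\Big\rangle}

\title{A short proof of the sufficient maximum principle for backward delayed systems, without It\^o's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Huang gave a sufficient optimality condition for controlled backward stochastic differential equations with delay, in which the adjoint process solves a time-advanced equation. First, we prove their theorem by multiplying the integrated adjoint equation by the increment of the generator. The tools are Fubini's theorem and the It\^o isometry; no It\^o formula, stopping time or maximal inequality is needed. Second, the same four-line computation covers pointwise delay and, with one more inequality, their Arrow-type theorem for undelayed controls. Third, we apply the result to a recursive utility with moving average.
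\end{abstract}

\section{Introduction}

Consider the controlled backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
-dy(t)&=f\big(t,y(t),y_\delta(t),z(t),z_\delta(t),v(t),v_\delta(t)\big)\,dt-z(t)\,dW(t),\quad t\in[0,T],\\
y(T)&=\xi,\\
(y,z,v)(t)&=(\varphi,\psi,\eta)(t),\quad t\in[-\delta,0),
\end{aligned}\right.
\end{equation}
where $v$ is the control and the subscript $\delta$ denotes a delayed value. For the theory of such equations without control, see Delong and Imkeller \cite{di}. We have two kinds of delay in mind.\vspace{0.2cm}

{\it Example 1.1} (\emph{Distributed delay}) Let $\phi$ be a bounded process and $\alpha(ds)=a(s)\,ds$ a $\sigma$-finite measure, and put $x_\delta(t)=\int_{t-\delta}^t\phi(t,s)x(s)\,\alpha(ds)$. The moving average $\frac1t\int_0^tx(s)\,ds$ corresponds to $\delta=T$, $\phi(t,s)=s/t$ and $a(s)=1/s$ for $s>0$, with $\phi=a=0$ for $s\le0$.\vspace{0.2cm}

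{\it Example 1.2} (\emph{Pointwise delay}) Put $x_\delta(t)=x(t-\delta)$.\vspace{0.2cm}

The main theorem of Chen and Huang \cite[Theorem 3.2]{ch} says that, under concavity, a control satisfying a first-order maximum condition is optimal. The adjoint process $p$ in this condition solves an advanced stochastic differential equation (ASDE). They also give a version for pointwise delay and an Arrow-type version \cite[Corollary 3.3 and Theorem 3.4]{ch}. Related sufficient conditions are due to Shi \cite{s} and Shi and Wang \cite{sw} (see the account in Meng and Shi \cite{ms}), to Cheng \cite{c} for anticipated backward systems, and to Agram and {\O}ksendal \cite{ao} for forward systems with memory.

The usual proof, as in \cite{ch} or \cite[Theorem 4.5]{ao}, applies It\^o's formula to the product of $p$ and the difference of two states. This produces a local martingale, which has to be removed by stopping or by maximal inequalities. It also produces advanced terms, which are then matched one by one with delayed terms.

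We never form this product. The difference of two states is determined linearly by the difference $g$ of their generators, through a conditional expectation. We therefore write the adjoint equation in integrated form and pair it with $g$. This gives all the state terms in the tangent inequality for the cost at once. The delay enters through a single change of variable, applied to the vector $(y,z,v)$. For the Arrow-type theorem, one difference quotient replaces the existence theorem for supergradients and the identification argument used in \cite{ch}.

What we offer is this shorter route; the ingredients are known. Bounding the Hamiltonian by its tangent is Mangasarian's argument \cite{m}, and the duality between forward and backward equations goes back to Bismut \cite{b}. Identity \eqref{dual2} below is the one that L\"u and Zhang \cite{lz} take as the definition of a transposition solution. Backhoff and Silva \cite{bs} interpret adjoint states as Lagrange multipliers by computing adjoint operators, for which they use It\^o's formula. Describing a BSDE through its finite variation part is the viewpoint of Liang, Lyons and Qian \cite{llq}. Identity \eqref{dual1} appears in various forms in \cite{ao,ch,c}. The difference quotient in Theorem \ref{arrow} is a one-sided form of the envelope argument of Benveniste and Scheinkman \cite{bsch}. None of these results is assumed below.

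Section 2 fixes the notation and proves the two identities. Section 3 states the control problem and proves the three results of \cite{ch}, under the same numbers as there. Section 4 returns to the moving average of Example 1.1.

\section{Notation and preliminaries}

Let $0\le\delta\le T$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F=\{\F_t\}$, and put $\F_t=\F_0$ for $t<0$. Matrices carry the trace inner product. We write $L^m_{\mathbb F}(t_1,t_2)$ for the progressively measurable processes with $\E\int_{t_1}^{t_2}|x(t)|^m dt<\infty$, omit the interval when it is $(0,T)$, and set
$$\ip{q}{x}=\E\int_0^T\langle q(t),x(t)\rangle\,dt$$
whenever the integral converges absolutely. Conditional expectations $\E^{\F_t}$ are taken in progressively measurable versions.

Of the stochastic integral we use only its defining properties. For $\R^{n\times d}$-valued $\sigma,Z\in\LF$, the process $\int_0^\cdot\sigma\,dW$ is a square-integrable martingale starting at $0$, and
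$$\E\Big\langle\int_0^T\sigma\,dW,\int_0^TZ\,dW\Big\rangle=\ip{\sigma}{Z}\qquad\text{(It\^o isometry).}$$

The following assumptions are in force throughout.\vspace{0.1cm}

\textbf{(H2.1)} $\xi$ is $\F_T$-measurable and square integrable, and $\varphi,\psi,\eta$ are square-integrable functions on $[-\delta,0)$.

\textbf{(H2.2)} $\mu$ is a finite measure on $[0,\delta]$. The real kernel $\kappa(t,s)$ is jointly measurable, is $\F_s$-measurable for fixed $(t,s)$, and is bounded in absolute value by a finite deterministic function of $s$.\vspace{0.1cm}

The \emph{delay} of $x$ and the \emph{advance} of $q\in\LF$ are, for $t\in[0,T]$,
$$x_\delta(t)=\int\kappa(t,t-r)\,x(t-r)\,\mu(dr),\qquad
q^\delta(t)=\E^{\F_t}\Big[\int\kappa(t+r,t)\,q(t+r)\,\mu(dr)\Big],$$
where $q=0$ after time $T$. Example 1.1 is the case $\mu(dr)=dr$, $\kappa(t,s)=\phi(t,s)a(s)$. Then
$$q^\delta(t)=\E^{\F_t}\Big[\int_t^{t+\delta}q(s)\,\phi(s,t)\,\chi_{[0,T]}(s)\,ds\Big]\frac{\alpha(dt)}{dt},$$
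which is the advanced term of \cite{ch}. Example 1.2 is the case where $\kappa=1$ and $\mu$ is the unit mass at $\delta$.

Let $\mathcal D$ be the linear space of those $x\in\LF(-\delta,T)$ whose delay converges absolutely in $L^2$, that is,
$$\E\int_0^T\Big(\int|\kappa(t,t-r)\,x(t-r)|\,\mu(dr)\Big)^2dt<\infty .$$

\begin{lem}\label{lem}
{\rm(i)} If $q\in\LF$, and $x\in\mathcal D$ vanishes on $[-\delta,0)$, then
\begin{equation}\label{dual1}
\ip{q}{x_\delta}=\ip{q^\delta}{x}.
\end{equation}
{\rm(ii)} Let $g,Y,Z\in\LF$ satisfy $Y(t)=\int_t^Tg\,ds-\int_t^TZ\,dW$ on $[0,T]$. Let $c\in\R^n$ and $\sigma\in\LF$, and let $b$ be progressively measurable with $\int_0^T|b|\,dt\in L^2(\Omega)$. Then
\begin{equation}\label{dual2}
\langle c,Y(0)\rangle+\ip{b}{Y}+\ip{\sigma}{Z}=\Ip{c+\int_0^\cdot b\,ds+\int_0^\cdot\sigma\,dW}{g}.
\end{equation}
\end{lem}

\begin{proof}
The multiple integrals below converge absolutely by the Cauchy--Schwarz inequality, so Fubini's theorem and conditioning are allowed.

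(i) For fixed $r$ substitute $t=s+r$. Since $x=0$ before $0$ and $q=0$ after $T$, the left side becomes
$\E\int_0^T\big\langle\int\kappa(s+r,s)q(s+r)\,\mu(dr),\,x(s)\big\rangle\,ds$. Now condition on $\F_s$.

(ii) The equation for $Y$ gives $Y(s)=\E^{\F_s}\int_s^Tg\,dt$ and $\int_0^Tg\,dt=Y(0)+\int_0^TZ\,dW$. By the first formula,
$$\Ip{\int_0^\cdot b\,ds}{g}=\E\int_0^T\Big\langle b(s),\int_s^Tg\,dt\Big\rangle\,ds=\ip{b}{Y}.$$
The process $M=c+\int_0^\cdot\sigma\,dW$ is a martingale and $g$ is adapted. So, by the second formula and the isometry,
$$\ip{M}{g}=\E\Big\langle M(T),\int_0^Tg\,dt\Big\rangle=\langle c,Y(0)\rangle+\ip{\sigma}{Z}.$$
Adding the two lines gives \eqref{dual2}.
\end{proof}

\section{Optimal control of the backward system with delay}

Let $U\subset\R^k$ be nonempty. The set $\mathcal U$ of admissible controls consists of the $U$-valued processes in $\LF$, extended by $\eta$ to $[-\delta,0)$. We collect the variables as
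$$x=(y,z,v)\in\R^n\times\R^{n\times d}\times\R^k$$
and write the generator as $f(t,x,x_\delta)$. For $v\in\mathcal U$, let $x^v=(y^v,z^v,v)\in\mathcal D$ denote a corresponding solution of \eqref{state}. The problem is to maximize
$$J(v)=\E\int_0^Tl\big(t,x^v(t),x^v_\delta(t)\big)\,dt+\gamma\big(y^v(0)\big).$$
The functions $f$ and $l$ may depend on $(t,\omega)$ in a progressively measurable way. The hypotheses on them are those of \cite{ch}.\vspace{0.1cm}

\textbf{(H3.1)} $f$ is of class $C^1$ in $(x,x_\delta)$, with uniformly bounded derivatives.

\textbf{(H3.2)} $l$ is differentiable in $(x,x_\delta)$ and $\gamma$ is differentiable, both with bounded derivatives, and $l(\cdot,x^v,x^v_\delta)\in L^1_{\mathbb F}$ for every $v\in\mathcal U$.\vspace{0.1cm}

The Hamiltonian is
$$H(t,x,x_\delta,p)=l(t,x,x_\delta)-\langle f(t,x,x_\delta),p\rangle .$$
Fix $u\in\mathcal U$ and $p\in\LF$. Let $H_x(t)$ and $H_{x_\delta}(t)$ be the partial gradients of $H$ at $(t,x^u(t),x^u_\delta(t),p(t))$. They are bounded by $C(1+|p(t)|)$, so they belong to $\LF$. Put
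$$G=(G_y,G_z,G_v)=H_x+(H_{x_\delta})^\delta,\qquad c=\gamma_y(y^u(0)).$$
The adjoint ASDE of \cite{ch} is $dp=-G_y\,dt-G_z\,dW$, $p(0)=-c$. In integrated form it reads
\begin{equation}\label{adj}
p(t)+c+\int_0^tG_y\,ds+\int_0^tG_z\,dW=0,\qquad t\in[0,T].
\end{equation}
Its solutions are understood in the square-integrable sense: $\int_0^T|G_y|\,dt\in L^2(\Omega)$ and $G_z\in\LF$.

\begin{rmk}\label{conv}
This convention and the requirement $x^v\in\mathcal D$ spell out integrability that is tacit in \cite{ch}. Both hold automatically for square-integrable $x^v$ and $p$ whenever the delay and advance with kernel $|\kappa|$ are bounded on $L^2$. By the Cauchy--Schwarz inequality this is so if $\kappa$ is bounded, or if $a\in L^2$ in Example 1.1. It is also so for the moving average (Section 4). Nothing is required of a component of $x_\delta$ that appears in neither $f$ nor $l$. For an arbitrary $\sigma$-finite $\alpha$, the theorem is false without some such convention (Remark \ref{counter}).

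We do not use uniqueness of solutions, so $\delta$ need not be small. If a control has several trajectories, the inequalities below hold for each of them.
\end{rmk}

\begin{thm}[Sufficient condition]\label{main}
Assume (H3.1) and (H3.2). Let $u\in\mathcal U$ have trajectory $x^u$, and let $p$ solve \eqref{adj}. Suppose that $\gamma$ is concave and that, for almost every $(t,\omega)$, the function $H(t,\cdot,\cdot,p(t))$ is concave and
\begin{equation}\label{max}
\langle G_v(t),u(t)\rangle=\max_{w\in U}\,\langle G_v(t),w\rangle .
\end{equation}
Then $u$ is optimal.
\end{thm}

\begin{proof}
Let $v\in\mathcal U$. Write $\Delta$ for the value along $x^v$ minus the value along $x^u$, with the same $p$ in both, and put $g=\Delta f$. By (H3.1), $g\in\LF$. By \eqref{state}, $\Delta x=0$ on $[-\delta,0)$ and $\Delta y(t)=\int_t^Tg\,ds-\int_t^T\Delta z\,dW$. Using in turn the definition of $H$, concavity, \eqref{dual1} and \eqref{dual2}, we get
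\begin{equation}\label{chain}
\begin{aligned}
J(v)-J(u)&=\ip{p}{g}+\Delta\gamma+\E\int_0^T\Delta H\,dt\\
&\le\ip{p}{g}+\langle c,\Delta y(0)\rangle+\ip{H_x}{\Delta x}+\ip{H_{x_\delta}}{(\Delta x)_\delta}\\
&=\ip{p}{g}+\langle c,\Delta y(0)\rangle+\ip{G}{\Delta x}\\
&=\Ip{p+c+\int_0^\cdot G_y\,ds+\int_0^\cdot G_z\,dW}{g}+\ip{G_v}{v-u}.
\end{aligned}
\end{equation}
In the last line, the first term is zero by \eqref{adj} and the second is nonpositive by \eqref{max}.
\end{proof}

Since $\mu$ may have atoms, pointwise delay is a special case.

\begin{cor}\label{point}
Let $x_\delta(t)=x(t-\delta)$, so that
$$G(t)=H_x(t)+\E^{\F_t}\big[H_{x_\delta}(t+\delta)\big]\,\chi_{[0,T-\delta]}(t).$$
Under the hypotheses of Theorem \ref{main}, with \eqref{max} replaced by $G_v=0$, the control $u$ is optimal.
\end{cor}

Suppose next that $f$ and $l$ do not depend on $v_\delta$. Put $\Theta=(y,y_\delta,z,z_\delta)$ and write $H=H(t,\Theta,v,p)$. Equation \eqref{adj} involves only $H_\Theta$, and (H3.2) can be weakened as follows.\vspace{0.1cm}

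\textbf{(H3.3)} The same as (H3.2), but with the derivatives of $l$ taken only in $\Theta$.

\begin{thm}[Undelayed control]\label{arrow}
Assume (H3.1) and (H3.3), with $f$ and $l$ independent of $v_\delta$. Let $u\in\mathcal U$ have trajectory $x^u$, and let $p$ solve \eqref{adj}. Suppose that $\gamma$ is concave and that, for almost every $(t,\omega)$, the function $\hat H(t,\Theta)=\max_{w\in U}H(t,\Theta,w,p(t))$ is concave in $\Theta$ and
$$H\big(t,\Theta^u(t),u(t),p(t)\big)=\hat H\big(t,\Theta^u(t)\big).$$
Then $u$ is optimal.
\end{thm}

\begin{proof}
Let $v\in\mathcal U$. Fix such a pair $(t,\omega)$, suppress $t$ and $p(t)$, and put $\Theta=\Theta^u(t)$ and $h=\Delta\Theta(t)$. For $\varepsilon>0$,
$$\Delta H\le\hat H(\Theta+h)-\hat H(\Theta)\le\frac{\hat H(\Theta)-\hat H(\Theta-\varepsilon h)}{\varepsilon}\le\frac{H(\Theta,u)-H(\Theta-\varepsilon h,u)}{\varepsilon}.$$
The middle inequality is concavity. The other two hold because $H\le\hat H$, with equality at $(\Theta,u)$. Letting $\varepsilon\downarrow0$ gives $\Delta H\le\langle H_\Theta,\Delta\Theta\rangle$. Hence \eqref{chain} holds with $H_v$, $H_{v_\delta}$ and $G_v$ replaced by $0$, and its last line vanishes.
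\end{proof}

\begin{rmk}\label{counter}
The following example is not used in the proofs. It shows that the integrability discussed in Remark \ref{conv} cannot simply be dropped. Take $n=d=k=1$, $T=\delta=3$, $U=[0,1]$, and let $\xi$, $\gamma$ and the initial paths be zero. (Rescaling time makes $\delta$ as small as desired.) For $j\ge1$ let $I_j=(2-2^{1-j},2-2^{-j})$. In Example 1.1, take $a=4^j$ on $I_j$ and $a=1$ elsewhere, and
$$\phi=1\ \text{on }(2,3)\times(0,1),\qquad\phi=2\ \text{on }I_{j+1}\times I_j,\qquad\phi=-4\ \text{on }I_{j+2}\times I_j,$$
with $\phi=0$ elsewhere. Let $f=\chi_{(2,3)}(t)\,v_\delta$ and $l=\chi_{(1,2)}(t)\,y_\delta$, so that $H$ is linear.

With $V=\int_0^1v\,dt$, we have $y^v=V$ on $[1,2]$. Since $\alpha(I_j)=2^j$, the delay $y^v_\delta$ equals $4V$ on $I_2$ and $0$ on every other $I_j$. Thus $J(v)=\E V$. On the other hand, $\int_1^2\phi(t,s)\,dt=0$ for every $s$, so $p=0$ solves \eqref{adj} and $G=0$. The control $u=0$ therefore satisfies \eqref{max} but is not optimal. Here $y^v\notin\mathcal D$ unless $V=0$.
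\end{rmk}

\section{Application: recursive utility with moving average}

Let $n=k=1$ and take the moving average of Example 1.1, for which
$$x_\delta(t)=\frac1t\int_0^tx(s)\,ds,\qquad q^\delta(t)=\E^{\F_t}\int_t^T\frac{q(s)}{s}\,ds .$$
By Hardy's inequality $\int_0^T|x_\delta|^2dt\le4\int_0^T|x|^2dt$ and its dual, both maps have norm at most $2$ on $\LF$. Fix $\lambda>0$, $0<R<1$ and $0\le\beta<1/(2T)$. Let $v$ be a consumption rate with values in $U=[0,\infty)$, and take
$$f=\lambda v+\beta y_\delta,\qquad J(v)=\E\int_0^T\frac{v(t)^R}{R}\,dt-y^v(0).$$
This is the problem of \cite[Section 4]{ch} with the sign of the generator reversed; this sign leads to the adjoint equation and the control stated there.

Every control has a unique trajectory. Indeed, $y\mapsto\E^{\F_t}\big[\xi+\int_t^T(\lambda v+\beta y_\delta)\,ds\big]$ is a contraction of $\LF$ with constant $2\beta T$, and $z$ is given by the martingale representation theorem.

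Here $H=v^R/R-(\lambda v+\beta y_\delta)p$, $c=-1$, $G_y=-\beta p^\delta$ and $G_z=0$. For deterministic $p$, equation \eqref{adj} becomes
\begin{equation}\label{fred}
p(t)=1+\beta\int_0^T\frac{\min(t,s)}{s}\,p(s)\,ds .
\end{equation}

\begin{prop}
Equation \eqref{fred} has a unique continuous solution $p$. It satisfies $p\ge1$, and $u(t)=(\lambda p(t))^{1/(R-1)}$ is an optimal consumption rate.
\end{prop}

\begin{proof}
The integral operator in \eqref{fred} is positive and has norm at most $\beta T<1$ on $C[0,T]$. Its Neumann series gives the unique solution and shows that $p\ge1$. So $u$ is bounded, hence admissible. The value $u(t)$ maximizes $w^R/R-\lambda p(t)w$ over $w\ge0$, and $\hat H$ and $\gamma$ are affine. Theorem \ref{arrow} applies.
\end{proof}

\end{document}
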